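# Stars Are the Worst Case: The Limits of Core Detouring and Random Sampling for Virtual Private Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grandoni, Rothvoß and Sanità approximate the *virtual private network* problem (VPN) within a factor 2.80. Their algorithm samples hubs among the receivers, joins each sender to the hubs by a Steiner tree, and joins each receiver to its nearest hub. The analysis uses a *core detouring* inequality with constant 0.8067. We ask how far this method can be improved, and answer with examples and matching upper bounds.

The best constant in the core and multi-core detouring inequalities is $2/e$. When the number of receivers per sender tends to infinity, the algorithm's approximation ratio at the best sampling rate is exactly $2.4199\ldots$ with optimal Steiner trees, and exactly $2.9553\ldots$ with minimum spanning trees. No rule that chooses the hubs without seeing the receivers' locations does better. The same ratios hold for the classical sampling algorithm for *single-sink rent-or-buy*. The lower bounds concern the capacity that these algorithms reserve, without post-processing, and are not hardness results.

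*Key words:* approximation algorithms; lower bounds; core detouring; virtual private network; rent-or-buy.

## 1. Introduction

Random sampling is a standard way to decide where traffic should be aggregated. A few terminals are drawn as hubs, a high-capacity tree is built on them, and every other terminal is attached to its nearest hub. The tree is easy to pay for. The harder task is to bound the *connection cost*, the total distance from the terminals to the hubs.

Eisenbrand, Grandoni, Rothvoß and Schäfer [4] introduced core detouring for this purpose. Grandoni, Rothvoß and Sanità [7] extended it to disconnected cores as follows. Let $C$ be a set of clients in a graph with edge weights $w$, let $z$ be a root, and let $G'$ be any subgraph. If $C'$ contains each client independently with probability $p$, then

$$E\Big[\sum_{v\in C}w(v,C'\cup\{z\})\Big]\le \frac{0.8067}{p}\,w(G')+2\sum_{v\in C}w_{G'}(v,z). \tag{1}$$

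Here $w_{G'}$ denotes distance when the edges of $G'$ are free.

Using Kőnig's theorem, the authors of [7] also made core detouring applicable to the asymmetric virtual private network problem (VPN). With sampling parameter $\alpha$, a $\rho$-approximation for Steiner tree, and many receivers per sender, their guarantee tends to $\max\{2+\rho\alpha,\ \rho+0.8067/\alpha\}$. For $\rho=1.39$ and the best $\alpha$, this is 2.80.

One could try to improve this result by sharpening (1), by using better Steiner trees, or by changing the distribution of the hubs. We determine how much these three changes can achieve together.

### 1.1 Our Results

**1.1.1 Core detouring.** For each $p\in(0,1)$, inequality (1) holds with the two coefficients replaced by

$$\gamma(p):=2\max_{m\in\mathbb N}m(1-p)^m\le\frac{2}{ep}\qquad\text{and}\qquad 2(1-p).$$

Neither can be lowered, however much the other is raised, even for connected cores (Theorem 4.1). Since $p\gamma(p)\to 2/e$ as $p\to0$, the best constant in place of 0.8067 is $2/e=0.7357\ldots$.

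**1.1.2 The ratio of random sampling.** Define

$$\Lambda_\rho(\alpha):=\max\Big\{2+\rho\alpha,\ \ \rho+\frac2\alpha\, e^{-1-\rho\alpha/2}\Big\},\qquad \Lambda^*_\rho:=\min_{\alpha>0}\Lambda_\rho(\alpha).$$

For every $\alpha\in(0,1)$, the VPN algorithm of [7] has ratio exactly $\Lambda_1(\alpha)$ with optimal Steiner trees (Theorem 6.1), and exactly $\Lambda_2(\alpha)$ with minimum spanning trees (Theorem 5.1). The ratios are taken as the number of receivers per sender tends to infinity, which is the regime for which [7] uses the algorithm. For single-sink rent-or-buy (SROB) they are the ordinary worst-case ratios. The optimal values are $\Lambda_1^*=2.4199\ldots$ and $\Lambda_2^*=2.9553\ldots$.

A single family of instances forces each optimal value for all sampling rates at once. It also defeats correlated sampling, provided the rule does not see where the receivers are (Theorem 3.1). In particular, no progress on the Steiner tree problem can bring the method below 2.4199.

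**Table 1.** The earlier ratios are obtained from the guarantee of [7] at the best $\alpha$.

| Quantity | From [4, 7] | This paper |
|---|---|---|
| Detouring constant | $\le0.8067$ | $2/e$, tight |
| Sampling with optimal Steiner trees | $\le2.53$ | $2.4199\ldots$, tight |
| Sampling with minimum spanning trees | $\le3.28$ | $2.9553\ldots$, tight |
| Sampling with $\rho=\ln4+\varepsilon$ | $\le2.80$ | $\le2.65$ |

**1.1.3 Technique.** The examples are stars, and most of the work goes into proving that nothing is worse. We derive an exact formula for the expected connection cost in a tree, with one term per edge. It gives the detouring constants and the spanning tree ratio directly. For optimal Steiner trees, individual terms can be too large, and we use a potential function to move the excess to other edges.

### 1.2 Related Work

**1.2.1 Random sampling.** The framework is due to Gupta, Kumar and Roughgarden [8], who proved a ratio of $2+\rho$ for SROB. Core detouring [4] lowered this to 2.80 when combined with the $(\ln4+\varepsilon)$-approximation for Steiner tree [2]; the calculation is recorded in [5]. The VPN algorithm of [7] adapts one by Eisenbrand, Grandoni, Oriolo and Skutella [3]. We know of no earlier tight analysis of these algorithms at their best sampling rates, or of the constant in (1). That a star forces a factor 2 in the connection cost is folklore.

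The closest work in spirit is by Blauth, Neuwohner, Puhlmann and Vygen [1]. They give lower and upper bounds for sampling algorithms for the a priori TSP, where the reference solution is a cycle. Our treatment of spanning trees uses the Voronoi construction of Mehlhorn [10].

**1.2.2 Steiner trees and hardness.** A recent preprint [11] obtains a Steiner tree ratio below $\ln4$; see also [12]. Theorem 6.1 is stated for arbitrary $\rho$, so it applies to these algorithms too. Hardness of approximation for SROB is studied in [6].

### 1.3 Organization

Section 2 gives definitions and reduces the upper bounds to trees. Section 3 presents the examples. Sections 4, 5 and 6 show that they are extremal for core detouring, spanning trees and optimal Steiner trees, respectively. One calculus lemma is proved in the Appendix.

## 2. Preliminaries

Graphs are undirected and connected, with nonnegative edge weights $w$. We write $w(u,v)$ for distance, $w(u,X)$ for the distance to a set, and $w(G')$ for the weight of a subgraph. Several terminals may share a node.

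> **Virtual Private Network (VPN).** Given senders $S$ and receivers $R$ with $|S|\le|R|$, choose a path for each sender–receiver pair and a capacity for each edge. For every matching between $S$ and $R$, the capacities must support one unit of flow on the path of each matched pair. Minimize the total weighted capacity.

> **Single-Sink Rent-or-Buy (SROB).** Given clients $R$, a sink $s$ and a number $M\ge1$, choose a path from each client to $s$. An edge $f$ lying on $m$ paths costs $w(f)\min\{m,M\}$. Minimize the total cost.

For a VPN instance put $M=|S|$, and let $\mathcal I_s$ be the SROB instance with clients $R$, sink $s\in S$ and parameter $M$. We use three known results.

**Lemma 2.1.**

(a) ([9]; [7, Lemma 2.1].) *SROB has an optimal solution whose paths form a tree.*

(b) ([7, Lemma 4.4].) $\sum_{s\in S}OPT_{\rm SROB}(\mathcal I_s)\le M\cdot OPT_{\rm VPN}$.

(c) ([7, Theorem 4.1].) *For each fixed $\varepsilon>0$, VPN has a polynomial-time $(2+\varepsilon|R|/|S|)$-approximation.*

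**Algorithm 1** (Algorithm 2 of [7]).

1. Draw $r^*\in R$ uniformly. Independently, mark each receiver with probability $p=\alpha/M$. The hub set $Z$ consists of $r^*$ and the marked receivers.
2. For each $s\in S$, compute a tree $T_s$ spanning $Z\cup\{s\}$, and add one unit of capacity along it.
3. For each receiver, add one unit of capacity along a shortest path to $Z$.

Its cost is $\sum_s w(T_s)+\sum_{r\in R}w(r,Z)$. The SROB version [8] puts the sink $s$ into $Z$ in place of $r^*$, and has cost $M\,w(T_s)+\sum_{r\in R}w(r,Z)$. In the *spanning tree variant*, $T_s$ is a minimum spanning tree of $Z\cup\{s\}$ in the shortest-path metric.

For SROB, the *ratio* of the algorithm is the supremum of its expected cost divided by $OPT$. For VPN, we take this supremum over instances with $|R|\ge N|S|$ and let $N\to\infty$.

For the upper bounds we assume $\alpha\in(0,1)$, so that $p<1$, and work in the following setting. Let $T$ be a tree with root $z$ and clients $C$, and let $C'$ be the set of marked clients. Write $m_f$ for the number of clients below an edge $f$. Let $s$ be any node and $P$ the $s$–$z$ path. Put $X=C'\cup\{s,z\}$. For the spanning tree variant, let $\tau(X)$ be the minimum spanning tree cost of $X$ in the metric of $T$. For $\rho$-approximate Steiner trees, let $\tau(X)$ be $\rho$ times the weight of the smallest subtree containing $X$.

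**Lemma 2.2.** *Suppose that in every such tree, and for every $M\ge1$,*

$$E\Big[M\tau(X)+\sum_{v\in C}w(v,C'\cup\{z\})\Big]\le\Lambda\Big(M\,w(P)+\sum_{f\notin P}w(f)\min\{m_f,M\}\Big).\tag{2}$$

*Then the expected cost of Algorithm 1 is at most $\Lambda\cdot OPT$ for SROB, and at most $\Lambda(1+|S|/|R|)\,OPT$ for VPN.*

*Proof.* Distances in a subtree are at least those in the graph. For SROB, apply (2) to an optimal tree, with $z=s$.

For VPN, the cost is the average over $s\in S$ of $M\,w(T_s)+\sum_r w(r,Z)$. Fix $s$ and an optimal tree $T$ for $\mathcal I_s$. Condition on $r^*$ and apply (2) with $C=R$ and $z=r^*$.

Let $n_f$ be the number of receivers that $f$ separates from $s$. The edge $f$ lies on $P$ with probability $n_f/|R|$, and otherwise $m_f=n_f$. If $n_f\ge M$, the coefficient of $w(f)$ inside the right-hand bracket of (2) is always $M$. If $n_f<M$, its expectation is at most $n_f(1+M/|R|)$. Hence the bracket has expectation at most $(1+M/|R|)\,OPT_{\rm SROB}(\mathcal I_s)$. Average over $s$ and apply Lemma 2.1(b). □

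## 3. Lower Bounds

### 3.1 The Detouring Coefficients

**Lemma 3.1.** *Fix $p\in(0,1)$. Suppose (1) holds with coefficients $c_1,c_2$ in place of $0.8067/p$ and $2$ whenever $G'$ is connected and contains $z$. Then $c_1\ge\gamma(p)$ and $c_2\ge2(1-p)$.*

*Proof.* Take a star with $n+1$ unit edges. Put $z$ at one leaf and $m$ clients at each other leaf. The expected connection cost is $2nm(1-p)^m$. If $G'$ is the whole star, the right-hand side is $c_1(n+1)$. If $m=1$ and $G'$ is the edge at $z$, it is $c_1+c_2n$. Let $n\to\infty$. □

### 3.2 One Instance for All Sampling Rates

We now combine both kinds of leaves. Leaves with one receiver make a high sampling rate expensive, and leaves with many receivers make a low rate expensive. In this subsection, $\rho=1$ refers to arbitrary trees $T_s$, and $\rho=2$ to the spanning tree variant.

Fix $\theta\in[0,1]$ and $\lambda\ge\rho/2$. For positive integers $M$ and $n$, take a star with unit edges and the following leaves:

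- one leaf holding all $M$ senders (for SROB, the sink);
- $\lfloor\theta n\rfloor M$ *thin* leaves, with one receiver each;
- $n-\lfloor\theta n\rfloor$ *fat* leaves, with $m=\lceil\lambda M\rceil$ receivers each.

Add an edge of weight $2-1/n$ between every two leaves. Routing through the center needs capacity 1 at a thin leaf and at most $M$ at any other leaf, so $OPT\le(n+1)M$. Note that $|R|/|S|\to\infty$ as $n\to\infty$. Put

$$\varphi(\alpha):=\theta\,(2+\rho\alpha)+(1-\theta)\big(\rho+(2\lambda-\rho)e^{-\lambda\alpha}\big).$$

**Lemma 3.2.** *Let $\varepsilon>0$. If $M$ and then $n$ are chosen large enough, the following holds for all $p\in[0,1]$. If the hubs are drawn as in Algorithm 1 with marking probability $p$, or form a uniformly random set of $p|R|$ receivers, then the expected cost is at least $(1-\varepsilon)\varphi(pM)\,OPT$.*

*Proof.* Suppose that $\nu$ receiver leaves contain a hub. Each $T_s$ has at least $\nu$ edges, so it costs at least $\nu$. In the spanning tree variant it costs $(2-1/n)\nu$. Each of the $\nu'$ receivers in leaves without a hub pays $2-1/n$. The total cost is therefore at least $(1-1/n)(\rho M\nu+2\nu')$.

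Under independent marking, a leaf with $i$ receivers has no marked receiver with probability $(1-p)^i$, and $r^*$ affects only one leaf. For a uniform set of fixed size, this probability is $(1-p)^i+o(1)$ as $n\to\infty$, uniformly in $p$ and $i\le m$. In both cases the expected cost divided by $(n+1)M$ is at least

$$\theta\big(\rho Mp+2(1-p)\big)+(1-\theta)\Big(\rho+\Big(\frac{2m}M-\rho\Big)(1-p)^m\Big)-o(1).$$

Write $\alpha=pM$. The first bracket is at least $(1-2/M)(2+\rho\alpha)$. As $M\to\infty$, the difference $(1-\alpha/M)^m-e^{-\lambda\alpha}$ tends to zero uniformly on $[0,M]$. Since $\varphi\ge1$, the lemma follows. □

Call a rule for choosing the hubs *blind* if it draws a set of receivers from a distribution that does not depend on which receiver sits at which node.

**Theorem 3.1.** *Consider VPN or SROB, with arbitrary trees $T_s$ ($\rho=1$) or minimum spanning trees ($\rho=2$).*

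(a) *For each $\alpha>0$, Algorithm 1 has ratio at least $\Lambda_\rho(\alpha)$.*

(b) *For each $\varepsilon>0$, there are instances, with $|R|/M$ arbitrarily large, on which every marking probability gives expected cost at least $(1-\varepsilon)\Lambda_\rho^*\,OPT$.*

(c) *If Step 1 is replaced by any blind rule, the ratio is at least $\Lambda_\rho^*$.*

*Proof.* (a) Apply Lemma 3.2 with $\lambda=1/\alpha+\rho/2$. The choices $\theta=1$ and $\theta=0$ give the two terms of $\Lambda_\rho(\alpha)$.

(b) The first term of $\Lambda_\rho$ increases and the second decreases, so they are equal at the minimizer $\alpha_\rho$. Take $\lambda=1/\alpha_\rho+\rho/2$. Then $\varphi(\alpha_\rho)=\Lambda^*_\rho$ for every $\theta$. The two brackets in $\varphi$ have derivatives of opposite signs, so some $\theta\in(0,1)$ gives $\varphi'(\alpha_\rho)=0$. As $\varphi$ is convex, $\varphi\ge\Lambda_\rho^*$ everywhere.

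(c) In the instance from (b), permute the receivers uniformly among their positions. Conditioned on its size, the hub set occupies a uniformly random set of positions, so Lemma 3.2 applies. Some fixed permutation is at least as bad as the average. □

The minimizers solve $\alpha_1(1+\alpha_1)=2e^{-1-\alpha_1/2}$ and $\alpha_2^2=e^{-1-\alpha_2}$. Thus $\alpha_1=0.41999\ldots$ and $\alpha_2\approx0.47767$, which gives the values stated in Section 1.1.

## 4. Sharp Core Detouring

We return to the rooted tree $T$ of Section 2. After contracting edges of weight zero, we may assume that all weights are positive. Give each client the *mass* $\mu:=-\ln(1-p)\ge p$. A set of mass $b$ then contains no marked client with probability $e^{-b}$. Put

$$x_f:=\mu m_f,\qquad \Sigma:=\mu\,E\Big[\sum_{v\in C}w(v,C'\cup\{z\})\Big].$$

For a node $y$ and $0\le\ell<w(y,z)$, let $b(y,\ell)$ be the mass within distance $\ell$ of $y$. For $\ell\ge w(y,z)$ set $b(y,\ell)=\infty$. Then

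$$E[w(y,C'\cup\{z\})]=\int_0^\infty e^{-b(y,\ell)}\,d\ell.\tag{3}$$

Let $f$ be an edge with lower end $v$ and upper end $u$. Write $b(v,\ell)=A_f(\ell)+B_f(\ell)$, where $A_f$ is the contribution of the clients below $f$, and set $A_f(\ell)=0$ for $\ell<0$. At the upper end, the corresponding split is

$$b(u,\ell)=A_f(\ell-w(f))+B_f(\ell+w(f)).$$

For $t\ge0$ and $0\le h\le w(f)$, define

$$D_f(t):=\min\{\ell:B_f(\ell)>t\},\qquad a_f(h,t):=A_f(D_f(t)-2h).$$

Observe that $w(f)\le D_f(t)\le w(v,z)$ and that $a_f(h,t)\in\{0,\mu,\dots,x_f\}$.

**Lemma 4.1.** *Let $I(a,t)$ be integrable in $t$ for each $a$, and let $g(a,t)=\int_t^\infty I(a,t')\,dt'$. Put $\Gamma(h)=\int_0^\infty g(A_f(\ell-h),B_f(\ell+h))\,d\ell$. Then*

$$\Gamma(0)-\Gamma(w(f))=2\int_0^{w(f)}\!\!\int_0^\infty I(a_f(h,t),t)\,dt\,dh-w(f)\,g(0,0).$$

*Proof.* We have $B_f(\ell+h)\le t$ exactly when $\ell+h<D_f(t)$. Exchanging the integrals and shifting $\ell$ by $h$ gives

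$$\Gamma(h)=\int_0^\infty\!\!\int_{-h}^{D_f(t)-2h}I(A_f(\ell),t)\,d\ell\,dt.$$

As $h$ goes from $0$ to $w(f)$, the upper limit drops by $2w(f)$. This produces the double integral. The lower limit moves across negative values of $\ell$, where $A_f=0$. This produces the last term. □

Suppose that each edge $f$ is given a function $L_f(\xi,b)$ such that $L_f(\xi,b)e^{-b}$ is integrable in $b$. Put

$$K_f(\xi,b):=-\int_b^\infty L_f(\xi,b')e^{-b'}db'.$$

We call these functions *admissible* if, at each node other than $z$, the parent edge $f$ and the child edges $f_i$ satisfy

$$K_f\Big(\sum_i\xi_i,\ b\Big)\le\sum_iK_{f_i}(\xi_i,b)\qquad\text{for all }\xi_i,b\ge0.\tag{4}$$

At a leaf, both sums are empty.

**Lemma 4.2.** *For admissible functions, with $a=a_f(h,t)$,*

$$\Sigma\le\sum_f\Big(w(f)K_f(x_f,0)+2\int_0^{w(f)}\!\!\int_0^\infty\big(a+L_f(x_f-a,a+t)\big)e^{-a-t}\,dt\,dh\Big).\tag{5}$$

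*When all $L_f$ vanish, equality holds:*

$$\Sigma=2\sum_f\int_0^{w(f)}\!\!\int_0^\infty a\,e^{-a-t}\,dt\,dh.\tag{6}$$

*Proof.* Apply Lemma 4.1 to

$$g_f(a,t)=ae^{-a-t}-K_f(x_f-a,a+t),$$

and call the resulting function $\Gamma_f$. The right-hand side of (5) equals $\sum_f(\Gamma_f(0)-\Gamma_f(w(f)))$. We regroup this sum by nodes.

The root contributes zero, since $g_f(a,\infty)=0$. Any other node $v$, with parent edge $f$ and child edges $f_i$, contributes $\Gamma_f(0)-\sum_i\Gamma_{f_i}(w(f_i))$. Let $c_v$ be the mass located at $v$.

Fix a radius $\ell<w(v,z)$; for larger radii all integrands vanish. Each integrand is evaluated at a split of the same total $b=b(v,\ell)$. If $a_i$ is the part of this mass below $f_i$, then the part below $f$ is $a=c_v+\sum_ia_i$. Moreover, $x_f-a=\sum_i(x_{f_i}-a_i)$. By (4),

$$g_f(a,b-a)-\sum_ig_{f_i}(a_i,b-a_i)\ge c_ve^{-b},$$

with equality when all $L_f$ vanish. Integrate over $\ell$, apply (3), and sum over $v$. □

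**Theorem 4.1 (Sharp Multi-Core Detouring).** *For every graph, client set $C$, root $z$, subgraph $G'$ and $p\in(0,1)$,*

$$E\Big[\sum_{v\in C}w(v,C'\cup\{z\})\Big]\le\gamma(p)\,w(G')+2(1-p)\sum_{v\in C}w_{G'}(v,z).$$

*Neither coefficient can be decreased, whatever the value of the other.*

*Proof.* As in [7], let $T$ be a shortest-path tree towards $z$ when the edges of $G'$ are free. Give $T$ its original weights. By (6), the left-hand side is at most

$$\sum_{f\in T}w(f)\max_{0\le i\le m_f}2i(1-p)^i.$$

Bound the maximum by $\gamma(p)$ for $f\in G'$, and by $2(1-p)m_f$ otherwise. The inequality follows because $\sum_{f\in T\setminus G'}w(f)m_f=\sum_vw_{G'}(v,z)$. Optimality is Lemma 3.1. □

## 5. Sampling with Minimum Spanning Trees

The cost of a spanning tree can be bounded through the same quantity $a_f(h,t)$ that appears in (6). This lets us bound the tree cost and the connection cost together.

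**Lemma 5.1.** *In the spanning tree variant,*

$$E[\tau(X)]\le w(P)+2\sum_{f\notin P}\int_0^{w(f)}\!\!\int_0^\infty\big(1-e^{-a_f(h,t)}\big)e^{-t}\,dt\,dh.$$

*Proof.* Let $\delta(y)=w(y,X)$. For an edge $f$ with lower end $v$ and upper end $u$, put

$$\eta_f:=\tfrac12\big(w(f)+\delta(u)-\delta(v)\big)\in[0,w(f)].$$

Following [10], assign each node to its nearest node of $X$, breaking ties by a fixed order. The resulting cells are subtrees. For $y\in X\setminus\{z\}$, let $v$ be the top node of its cell and $f=vu$ the edge above it. Join $y$ to the node of $X$ to which $u$ is assigned. These links form a spanning tree of $X$.

The link from $y$ costs at most $\delta(v)+w(f)+\delta(u)$. By telescoping, this equals $2\sum\eta_{f'}$, summed over the edges $f'$ of the path from $y$ up to $u$. These paths are edge-disjoint, so $\tau(X)\le2\sum_f\eta_f$. Since $\delta(s)=\delta(z)=0$, the edges of $P$ contribute exactly $w(P)$ to this bound.

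Now let $f\notin P$ have lower end $v$, and consider the point of $f$ at height $h$ above $v$. If $h<\eta_f$, its nearest member of $X$ lies below $f$. That member is a marked client, because $s$ and $z$ are not below $f$.

Let $D$ be the distance from $v$ to the nearest member of $C'\cup\{z\}$ not below $f$. Then $h<\eta_f$ implies that some marked client below $f$ is within distance $D-2h$ of $v$. The variable $D$ is independent of the marks below $f$, and $\Pr[D>\ell]=e^{-B_f(\ell)}$. So $D$ is distributed as $D_f(t)$, where $t$ has density $e^{-t}$. Hence

$$\Pr[h<\eta_f]\le\int_0^\infty\big(1-e^{-a_f(h,t)}\big)e^{-t}\,dt.$$

Integrating over $h$ completes the proof. □

**Theorem 5.1.** *For every $\alpha\in(0,1)$, the spanning tree variant of Algorithm 1 has ratio exactly $\Lambda_2(\alpha)$, both for SROB and for VPN as $|R|/|S|\to\infty$.*

*Proof.* By Theorem 3.1 and Lemma 2.2, it suffices to prove (2) with $\Lambda=\Lambda_2(\alpha)$. By (6) and Lemma 5.1, an edge $f\notin P$ contributes, per unit of weight, at most the maximum of

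$$2M(1-e^{-a})+\frac2\mu\, ae^{-a}$$

over $a=\mu i$ with $i\in\{0,\dots,m_f\}$. Since $1-(1-p)^i\le pi$, this is at most $(2+2\alpha)m_f$. Since $1/\mu\le M/\alpha$, it is also at most

$$2M\Big(1+\frac{(a-\alpha)e^{-a}}\alpha\Big)\le M\Big(2+\frac2\alpha e^{-1-\alpha}\Big).$$

So the contribution is at most $\Lambda_2(\alpha)\min\{m_f,M\}$.

An edge of $P$ contributes at most $M(1+\frac2{e\alpha})$ per unit of weight. This is at most $M(2+\frac2\alpha e^{-1-\alpha})$, because $e^{-\alpha}\ge1-\alpha$. □

## 6. Sampling with Steiner Trees

An edge $f\notin P$ belongs to the smallest subtree containing $X$ with probability $1-e^{-x_f}$. If $x_f$ is large, we almost always pay for it. At the same time $a_f(h,t)$ may be close to 1, which maximizes its term in (6). Such an edge is charged more than any edge of the stars in Section 3. We remove the excess by using nonzero functions $L_f$ in Lemma 4.2.

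Let $j=9/25$ and $\sigma(\xi)=\min\{\xi/j,1\}$. The following lemma is proved in the Appendix.

**Lemma 6.1.** *There is a continuous function $L$ on $[0,\infty)$, of at most linear growth, with the following properties.*

(a) *The function $k(b):=\int_0^bL(b')e^{-b'}db'$ is nonnegative, and $k(\infty)=0$.*

(b) *For all $x\ge0$ and $\beta\in[0,0.22]$,*

$$H(x):=\int_0^\infty\max_{0\le a\le x}\Big\{\big(a+\sigma(x-a)L(a+t)\big)e^{-a}\Big\}\,e^{-t}\,dt\le\min\{x,\ e^{-1-\beta}+\beta e^{-x}\}.$$

Since $xe^{-x}=e^{-1-\beta}+\beta e^{-x}$ at $x=1+\beta$, the next bound is asymptotically exact for stars whose leaves have that mass.

**Lemma 6.2.** *For every $\beta\in[0,0.22]$,*

$$\Sigma\le2e^{-1-\beta}w(P)+2\sum_{f\notin P}w(f)\min\{x_f,\ e^{-1-\beta}+\beta e^{-x_f}\}.$$

*Proof.* For $f\notin P$, take $L_f(\xi,b)=\sigma(\xi)L(b)$. Then $K_f(\xi,b)=\sigma(\xi)k(b)\ge0$. For $f\in P$, take $L_f(\xi,b)=\frac12\max\{1-b,0\}$. Then $K_f$ is nonpositive and independent of $\xi$, and $K_f(\xi,0)=-1/(2e)$.

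We check (4). At a node off $P$, it holds because $\sigma$ is subadditive and $\sigma(0)=0$. At an inner node of $P$, the two edges of $P$ cancel and the remaining terms are nonnegative. At $s$, if $s\neq z$, the left side is nonpositive and the right side is nonnegative. So Lemma 4.2 applies.

An edge $f\notin P$ has $K_f(x_f,0)=0$, and contributes at most $2w(f)H(x_f)$ to (5). For $f\in P$,

$$(a+L_f)e^{-a}=\max\Big\{ae^{-a},\ \frac{1+a-t}2\,e^{-a}\Big\}\le\max\Big\{\frac1e,\ \frac{e^{-t}}2\Big\}.$$

Substituting $y=e^{-t}$, its contribution per unit of weight is at most

$$-\frac1{2e}+2\int_0^1\max\Big\{\frac1e,\frac y2\Big\}dy=\frac12+\frac2{e^2}-\frac1{2e}<0.587<2e^{-1.22}\le 2e^{-1-\beta}.\qquad\square$$

**Theorem 6.1.** *Let $\alpha\in(0,1)$, and consider SROB, or VPN as $|R|/|S|\to\infty$. With $\rho$-approximate Steiner trees, Algorithm 1 has ratio at most*

$$\max\Big\{2+\rho\alpha,\ \ \rho+\frac2\alpha e^{-1-\beta}\Big\},\qquad\text{where }\beta=\min\{\rho\alpha/2,\ 0.22\}.\tag{7}$$

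*With optimal Steiner trees, its ratio is exactly $\Lambda_1(\alpha)$.*

*Proof.* We verify (2) using Lemma 6.2. Per unit of weight, an edge $f\notin P$ contributes at most

$$\rho M(1-e^{-x_f})+\frac2\mu\min\{x_f,\ e^{-1-\beta}+\beta e^{-x_f}\}.$$

Using the first entry of the minimum, this is at most $(2+\rho\alpha)m_f$. Using the second, together with $1/\mu\le M/\alpha$ and $2\beta/\alpha\le\rho$, it is at most $M(\rho+\frac2\alpha e^{-1-\beta})$. The latter bound also holds for the edges of $P$. Lemma 2.2 now gives (7).

Let $\rho=1$. For $\alpha\le0.44$, expression (7) is $\Lambda_1(\alpha)$. For $\alpha>0.44$, its second term is below 2.35, so both (7) and $\Lambda_1(\alpha)$ equal $2+\alpha$. The matching lower bound is Theorem 3.1(a). □

**Corollary 6.1.** *VPN and SROB have polynomial-time expected 2.65-approximation algorithms.*

*Proof.* Take $\rho=1.387>\ln4$ [2] and $\alpha=0.468$. Then (2) holds with $\Lambda=2.6492$. Lemma 2.2 settles SROB, and also VPN when $|S|\le10^{-4}|R|$. For the remaining VPN instances, use Lemma 2.1(c) with $\varepsilon=10^{-5}$. □

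**Remark 6.1.** We do not claim that 2.65 is tight. Little room remains, however. The proof of Theorem 3.1 applies unchanged if each $T_s$ is charged $\rho$ times the cost of an optimal Steiner tree. An analysis that uses the Steiner tree algorithm only in this way cannot give less than $\Lambda^*_\rho$, and $\Lambda^*_{\ln4}>2.61$.

## Appendix A. Omitted Proof

*Proof of Lemma 6.1.* Recall that $j=9/25$. Put $b_1=7/9$ and $\kappa=1/(je^{b_1})=1.2761\ldots$. We use the following numerical facts:

$$j(b_1+2)=1,\qquad \frac1\kappa>b_1,\qquad e^{\kappa j/2}<1.26<\kappa,\qquad \frac j\kappa<0.283<e^{-1.22},\qquad 1.22\,e^{-1.22}>j.$$

Define

$$L(b):=\begin{cases}je^b-b,&b\le b_1,\\[2pt] (1+b-b_1)/\kappa-b,&b\ge b_1,\end{cases}\qquad\qquad J(t):=je^{-(\kappa-1)t}.$$

The function $L$ is continuous and decreasing, with $L(0)=j$ and $L(b_1)>0$.

**Part (a).** Direct integration gives $k(\infty)=jb_1+2j-1=0$. Since $L$ is first positive and then negative, $k\ge0$.

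**Part (b).** Write $\xi=x-a$, $b=a+t$ and $Q=a+\sigma(\xi)L(b)$. As $L\le j$, we have $Q\le a+\xi=x$. Hence $H(x)\le x$. The other bound takes three steps.

*Step 1: $a+L(b)\le J(t)e^a$.* Note that $J(t)e^a=je^{b-\kappa t}$. If $b\le b_1$, then $je^b\le1/\kappa$, so

$$a+L(b)-J(t)e^a=je^b(1-e^{-\kappa t})-t\le0.$$

If $b\ge b_1$, substitution gives

$$J(t)e^a=\frac1\kappa\exp\big(\kappa(a+L(b))-1\big),\tag{8}$$

and the inequality $e^{y-1}\ge y$ finishes the step.

*Step 2: $Qe^{-a}\le\max\{xe^{-x},J(t)\}$.* This is immediate if $\xi=0$, and follows from Step 1 if $\xi\ge j$ or $L(b)\ge0$. So assume $0<\xi<j$ and $L(b)<0$. Then $b>b_1$, and (8) applies. Assume also that $Qe^{-a}>xe^{-x}$, since otherwise we are done. In particular, $Q>0$.

Put $\zeta=j-\xi$ and $\omega=(e^\xi-1)/\xi$. Our last assumption reads

$$Qe^\xi>x=Q-\frac\xi jL(b)+\xi,$$

that is, $L(b)/j>1-Q\omega$. Therefore

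$$a+L(b)=Q+\frac\zeta jL(b)>Q(1-\zeta\omega)+\zeta.$$

By (8) and $e^{y-1}\ge y$,

$$J(t)e^a\ge \frac{e^{\kappa\zeta}}\kappa\exp\big(\kappa Q(1-\zeta\omega)-1\big)\ge Q(1-\zeta\omega)e^{\kappa\zeta}.$$

It remains to show that $\zeta\omega\le1-e^{-\kappa\zeta}$. We use $1\le(\sinh y)/y\le e^{y^2/6}$. Since $\xi/12\le\kappa-1$,

$$\omega\le e^{\xi/2+\xi^2/24}\le e^{\kappa\xi/2}.$$

Since $\kappa\ge e^{\kappa j/2}$,

$$1-e^{-\kappa\zeta}\ge\kappa\zeta e^{-\kappa\zeta/2}=\zeta\,\kappa e^{-\kappa j/2}e^{\kappa\xi/2}\ge\zeta e^{\kappa\xi/2}\ge\zeta\omega.$$

*Step 3: integration.* By Step 2, $H(x)\le F(xe^{-x})$, where

$$F(y):=\int_0^\infty\max\{y,J(t)\}\,e^{-t}dt.$$

We have $F(0)=j/\kappa$, $F'(y)=(y/j)^{1/(\kappa-1)}$ for $0<y<j$, and $F(y)=y$ for $y\ge j$. It suffices to prove that

$$\Delta(x):=F(xe^{-x})-\beta e^{-x}\le e^{-1-\beta}.$$

Let $x_0>1$ solve $x_0e^{-x_0}=j$. By the last numerical fact above, $x_0>1.22$.

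On $[0,1]$, the function $\Delta$ is increasing. On $[1,x_0]$, we have $\Delta(x)=(x-\beta)e^{-x}\le e^{-1-\beta}$. For $x\ge x_0$,

$$e^x\Delta'(x)=\beta-(x-1)\Big(\frac{xe^{-x}}j\Big)^{1/(\kappa-1)}.$$

The subtracted function is log-concave, and at $x_0$ it equals $x_0-1>\beta$. So the points of $[x_0,\infty)$ where it exceeds $\beta$ form an interval starting at $x_0$. Thus $\Delta$ first decreases and then increases on $[x_0,\infty)$. On this range it is at most $\max\{\Delta(x_0),\ j/\kappa\}\le e^{-1-\beta}$. □
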